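\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eqdef}{\coloneqq}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Order}{O}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Imag}{Im}
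\DeclareMathOperator{\Real}{Re}

\title{\textbf{Deterministic versus Stochastic Padding\\ for the Quantum Coupon Collector}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A size-$k$ subset of $[k+m]$ can be learnt from fewer quantum samples than classical ones when $m$ is small. Nayak and Sinha showed that this advantage disappears if each element carries an unknown pad with $p$ possible values, for $p$ exponentially large in the number of samples. They used this to separate proper from improper quantum PAC learning.

We determine the effect of padding for every $p$. Suppose the learner is allowed $l\le\min\{k,m\}/5$ mismatches and error probability $1/5$. For \emph{deterministic} pads, as in their work, the sample complexity is $k\ln\frac{\min\{k,pm\}}{l+1}\pm\Order(k)$. For \emph{stochastic} pads, where each element has an unknown distribution over $p\ge2$ values, it is $\Theta(k\min\{L_k,\,L_m+\sqrt{pL_m}\})$, where $L_x=\ln\frac{\e x}{l+1}$. Thus, for finding a single missing element, the classical $\Theta(k\log k)$ bound returns at $k^{\Theta(1)}$ deterministic pad values, but already at $\Theta(\log^2k)$ stochastic ones.

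The two kinds of padding also differ in the quantum memory they demand. For deterministic pads, single-copy measurements attain the optimal leading term. With one stochastic bit of padding, a learner with $Q$ qubits of memory and unlimited classical memory needs $\Omega(k\min\{L_k,\sqrt{m/Q}\})$ samples. For $m=\lceil k^{0.99}\rceil$ and $l=\lfloor m/5\rfloor$, each sample then has $\Order(\log k)$ qubits and $\Order(k)$ samples suffice, yet with $k^{0.98}$ qubits of memory $\Omega(k\log k)$ samples are necessary.
\end{abstract}

\section{Introduction}
\label{sec-intro}

Data usually record more about an object than a learner needs. A classical learner discards the surplus at no cost. A learner with \emph{quantum samples}~\cite{BJ99}, i.e., superpositions of data points, is in a different position: discarding a register may destroy the coherence it wishes to use. How much irrelevant information does it take to remove a quantum advantage?

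The Quantum Coupon Collector problem is a natural place to ask this. The learner receives copies of the uniform superposition over an unknown size-$k$ set $S\subset[n]$, and has to find $S$. Write $m\eqdef n-k$. Classically, about $k\ln k$ samples are needed. Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf~\cite{ABCKRW20} proved that the quantum sample complexity is $\Theta(k\log\min\{k,m+1\})$. The leading constant was settled by a lower bound of Bab Hadiashar, Nayak, and Sinha~\cite{BNS24} and an algorithm of Nayak and Sinha~\cite{NS24}, which measures one sample at a time.

Nayak and Sinha also introduced the \emph{Quantum Padded Coupon Collector} problem. Here the samples are $k^{-1/2}\sum_{i\in S}\ket{i}\ket{f(i)}$ for an unknown function $f:[n]\to[p]$, and the learner outputs a size-$k$ set $S'$ with at most $l$ \emph{mismatches}, i.e., elements outside $S$. For $l\ge1$, $m\ge5l$, and error probability $\delta<1/4$, they showed that
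\[
t_0\eqdef k\ln\frac{k+1}{10l+1}+k\ln(1-4\delta)
\]
samples are necessary, provided $p\ge k^{t_0}/\delta^2$. They deduced that proper quantum PAC learning can cost a factor $\log(1/\epsilon)$ more than improper learning, whose complexity was known~\cite{Han16,AW18}. For $l=1$, their pads are of order $k\log^2k$ bits long. To our knowledge, the complexity was not known between the extremes of no padding and such long padding.

We determine it over the whole range. Throughout, we assume that $k\ge2$, $m\ge1$, and that $l$ is an integer with
\begin{equation}
\label{eq-standing}
0\le l\le\min\{k,m\}/5 .
\end{equation}
Some such restriction is natural, as a random guess has $km/n$ mismatches on average.

\begin{theorem}
\label{thm-det}
Fix the error probability $\delta\in(0,1)$. Assume~\eqref{eq-standing}, let $p\ge1$, and let $\Lambda\eqdef\ln\frac{\min\{k,pm\}}{l+1}$. The Quantum Padded Coupon Collector problem has sample complexity
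\[
k\Lambda\pm\Order(k).
\]
Moreover, $k\Lambda+k\ln(\Lambda+2)+\Order(k)$ samples suffice with adaptive single-copy measurements. The implied constants depend only on $\delta$.
\end{theorem}

So padding has the effect of multiplying the number of missing elements by $p$. The classical complexity $k\ln\frac{k}{l+1}$ is reached, up to an additive $\Order(k)$, if and only if $p=\Omega(k/m)$. This replaces the condition $p\ge k^{t_0}/\delta^2$ by one that is optimal up to a constant factor.

An irrelevant feature need not be a function of the object; it may, for instance, be a noisy reading. We therefore also consider \emph{stochastic} pads. Each $i$ now has an unknown distribution $P_i$ over $[p]$, and the learner gets the usual quantum sample of the joint distribution,
\[
\frac1{\sqrt k}\sum_{i\in S}\sum_{j\in[p]}\sqrt{P_i(j)}\,\ket{i}\ket{j}.
\]
We call the pads of Ref.~\cite{NS24} \emph{deterministic}. The two problems are equivalent for a classical learner, but not for a quantum one. Let $L_k\eqdef\ln\frac{\e k}{l+1}$ and $L_m\eqdef\ln\frac{\e m}{l+1}$.

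\begin{theorem}
\label{thm-stoch}
Fix $\delta\in(0,1/5]$. Assume~\eqref{eq-standing}, and let $p\ge2$. With stochastic pads, the sample complexity is
\[
\Theta\Big(k\min\big\{L_k,\;L_m+\sqrt{pL_m}\big\}\Big).
\]
\end{theorem}

For one missing element this is $\Theta(k\min\{\log k,\sqrt p\})$, so a pad of $2\log_2\log_2k$ bits restores the classical bound. It follows from Theorem~\ref{thm-stoch} that the separation between proper and improper learning in Ref.~\cite{NS24} holds with only $\Order(\log^2(1/\epsilon))$ pad values (Corollary~\ref{cor-pac}).

By Theorem~\ref{thm-stoch}, a single stochastic bit changes the sample complexity only by a constant factor. Our third result shows that it makes the quantum advantage much harder to obtain.

\begin{theorem}
\label{thm-memory}
Assume~\eqref{eq-standing}, and let $p\ge2$ and $\delta\le1/5$. Any learner for stochastic pads that keeps at most $Q$ qubits between samples, along with any amount of classical information, uses
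\[
\Omega\Big(k\min\big\{L_k,\;\sqrt{m/Q}\big\}\Big)
\]
samples. For $Q=0$ the bound is $\Omega(kL_k)$.
\end{theorem}

In particular, no single-copy algorithm beats classical sampling by more than a constant factor on such samples. Nor does any algorithm with $m/L_k^2$ qubits of memory. For example, take $p=2$, $m=\lceil k^{0.99}\rceil$, and $l=\lfloor m/5\rfloor$. Then $\Order(k)$ samples suffice, and they fit in $\Order(k\log k)$ qubits. With $k^{0.98}$ qubits, which is exponential in the size of a sample, $\Omega(k\log k)$ samples are necessary. We do not know the exact trade-off between samples and memory, in particular for $m=1$ and $Q\ge1$.

Limited quantum memory has been studied for other learning tasks. Chen, Cotler, Huang, and Li~\cite{CCHL21} proved exponential lower bounds for estimating Pauli observables with a memory smaller than one copy of the state, and Tao and Shen~\cite{TS26} give recent bounds for property estimation with persistent memory. For quantum examples, Arunachalam, Havl\'{\i}\v{c}ek, and Schatzki~\cite{AHS23} showed that the overhead of single-copy measurements in exact learning is at most polynomial in the sample complexity and the input length. The gap in samples in Theorem~\ref{thm-memory} is logarithmic, the largest possible for this problem. Its interest lies in the amount of memory it withstands.

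To see where these results come from, let $x_{ij}/\sqrt k$ be the amplitude of $\ket{i}\ket{j}$ in a sample. With deterministic pads, every $i\in S$ satisfies the linear identity $\sum_jx_{ij}=1$. With stochastic pads, only the quadratic identity $\sum_jx_{ij}^2=1$ remains. Missing elements violate both, and our algorithms detect the violation. Each outcome of a single-copy measurement evaluates a linear form in the amplitudes, which suggests that the quadratic identity is out of reach without memory.

The proofs replace the samples by a product of \emph{coherent states}, one for each $i\in[n]$. Zhou \emph{et al.}~\cite{Zhou21} used a coherent-state encoding for an optical version of the unpadded problem. We show that the sample complexity is governed by a test on a single factor of this product, which we then analyse directly. For Theorem~\ref{thm-memory}, we follow a standard route to time-space trade-offs~\cite{KSW07}: we remove the memory at a cost exponential in $Q$, and prove that without it the success probability is exponentially small. The main step is this last bound, which we prove for separable measurements.

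\paragraph{Organization of the paper.}
Section~\ref{sec-prelim} fixes the models and collects the tools. Section~\ref{sec-alg} presents the algorithms. Section~\ref{sec-lb} proves the matching lower bounds, completing Theorems~\ref{thm-det} and~\ref{thm-stoch}. Section~\ref{sec-memory} proves Theorem~\ref{thm-memory}, and Section~\ref{sec-pac} gives the consequences for proper learning. Two analytic lemmas are proved in Appendix~\ref{sec-analytic}.

\section{Preliminaries}
\label{sec-prelim}

\paragraph{General notation.}
We write $\overline S\eqdef[n]\setminus S$, and round numbers of samples up without comment. For a bounded positive semidefinite operator $M$ and a vector $w$, let $\norm{w}_M\eqdef\bra{w}M\ket{w}^{1/2}$. Vectors need not be normalised. Implied constants depend at most on $\delta$, and we do not optimise them.

\paragraph{Padded samples.}
Both kinds of samples have the form
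\[
\psi=\frac1{\sqrt k}\sum_{i\in S}\ket i\otimes g_i ,
\]
where each \emph{pad} $g_i\in\R^p$ is a unit vector with non-negative entries. A deterministic pad is a standard basis vector. A learner with $t$ samples is a measurement on $(\C^n\otimes\C^p)^{\otimes t}$ whose outcomes are size-$k$ sets $S'$. It \emph{succeeds} if $|S'\setminus S|\le l$, and must do so with probability at least $1-\delta$ for every $S$ and all pads of the given kind.

A learner with \emph{$Q$ qubits of memory} receives the samples one by one. It applies an arbitrary quantum instrument to the new sample and a $Q$-qubit register, chosen according to its classical record. It retains only the register and the updated record. We write the proofs for instruments with countably many outcomes; in general, sums become integrals.

\paragraph{Coherent states.}
The Fock space over $\cH$ is $\cF(\cH)\eqdef\bigoplus_{d\ge0}\mathrm{Sym}^d(\cH)$. The \emph{vacuum} $\ket0$ spans its degree-zero part. For $g\in\cH$ and $\lambda\ge0$, let
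\[
u_\lambda(g)\eqdef\bigoplus_{d\ge0}\sqrt{\lambda^d/d!}\;g^{\otimes d},
\qquad\text{so that}\qquad
\braket{u_\lambda(g)}{u_\lambda(g')}=\exp(\lambda\braket{g}{g'}).
\]
For a unit vector $g$, the coherent state $c_\lambda(g)\eqdef\e^{-\lambda/2}u_\lambda(g)$ is a unit vector. Measuring its degree yields $g^{\otimes N}$ with $N\sim\Poi(\lambda)$. Let $\cF\eqdef\cF(\C^p)$. Under the standard identification $\cF(\C^n\otimes\C^p)=\cF^{\otimes n}$,
\begin{equation}
\label{eq-product}
c_{k\lambda}(\psi)=\bigotimes_{i\in S}c_\lambda(g_i)\otimes\bigotimes_{i\in\overline S}\ket0 .
\end{equation}
We call the $n$ tensor factors \emph{sites}.

\paragraph{Facts from probability.}
We use the following standard facts.
\begin{itemize}
\item[(P1)] The total variation distance between $\Bin(N,\kappa)$ and $\Poi(N\kappa)$ is at most $\kappa$~\cite{BH84}.
\item[(P2)] For an integer $t\ge0$, we have $\Pr[\Poi(t)\ge t]\ge1/2$~\cite{Choi94}.
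\item[(P3)] The largest point probability of a binomial distribution with variance $v$ is $\Theta(1/\sqrt{v+1})$. It is attained at the mean when the mean is an integer.
\item[(P4)] After $t$ classical samples, the expected number of unseen elements of $S$ is at most $k\e^{-t/k}$. By the Markov inequality, $k\ln\frac{k}{\delta(l+1)}$ samples suffice for either kind of pad.
\end{itemize}

\paragraph{Facts from analysis.}
For orthonormal real vectors $v,v'$ and $z\in\C$, we have
\begin{equation}
\label{eq-growth}
\norm{(\cos z)\,v+(\sin z)\,v'}^2=\cosh(2\Imag z).
\end{equation}
The next two lemmas are proved in Appendix~\ref{sec-analytic}. The first lets us pass from non-negative pads to pads with signs.

\begin{lemma}
\label{lem-extrapolate}
Let $x$ be an entire function with values in a Hilbert space, $M$ a bounded positive semidefinite operator, and $D\ge1$ an integer. Let $\theta_j\eqdef j/(2D)$ for $0\le j\le D$. For $|\theta|\le\pi$,
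\[
\norm{x(\theta)}_M\le40^D\max_j\norm{x(\theta_j)}_M+2^{-D}\max_{|z|=80\pi}\norm{x(z)}_M .
\]
\end{lemma}

\begin{lemma}
\label{lem-log}
Let $f(\theta)=1+a\cos\theta+a'\sin\theta+r(\theta)$, where $a,a'\in\C$, and $r$ is entire and $2\pi$-periodic. Suppose $|r(\theta)|\le\varepsilon\le1/2$ whenever $|\Imag\theta|\le1$. Then, for an absolute constant $C$,
\[
\frac1{2\pi}\int_{-\pi}^{\pi}\ln|f(\theta)|\,d\theta\ge-C\big(|a|^2+|a'|^2+\varepsilon\big).
\]
\end{lemma}

\section{Learning from padded samples}
\label{sec-alg}

In this section we prove the upper bounds in Theorems~\ref{thm-det} and~\ref{thm-stoch}. By (P4), only the second term in each minimum needs an argument.

\subsection{The algorithm}

We first construct a test that recognises the vacuum with no false positives. Let $\mathcal G$ be the standard basis of $\R^p$ for deterministic pads, and the whole unit sphere of $\R^p$ for stochastic pads. With $g,g'$ independent and uniform in $\mathcal G$, define
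\[
w\eqdef\E u_\lambda(g),\qquad
\Gamma\eqdef\norm{w}^2=\E\exp(\lambda\braket g{g'}),\qquad
\xi\eqdef\ket0-w/\Gamma .
\]
By symmetry, $\braket{u_\lambda(g)}{w}=\Gamma$ for every $g\in\mathcal G$. So $\xi$ is orthogonal to every $c_\lambda(g)$ with $g\in\mathcal G$. Also $\norm{\xi}^2=\braket0\xi=1-1/\Gamma$, so the projection onto $\xi$ accepts the vacuum with probability $1-1/\Gamma$.

To use this test we turn samples into coherent states. The conversion is the embedding familiar from local asymptotic normality~\cite{GK06}, with the elements already seen serving as a reference. Set $b_0\eqdef1/2$ for deterministic pads, $b_0\eqdef1/(2p)$ for stochastic pads, and $\eta\eqdef\delta^2b_0/200$. Choose $\lambda$ so that
\begin{equation}
\label{eq-gamma}
\Gamma\ge\frac{2m}{\delta(l+1)} .
\end{equation}

\begin{enumerate}
\item Measure $k\ln\frac4{\delta\eta}$ samples in the standard basis. Let $K$ be the set of elements seen. If $|K|=k$, output $K$. Otherwise let $U\eqdef[n]\setminus K$ and $\cH_U\eqdef\C^U\otimes\C^p$.
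\item Let $r$ be the uniform superposition over the observed pairs $(i,f(i))$ for deterministic pads, and over $K\times[p]$ for stochastic pads.
\item Measure each of $k\lambda$ further samples with the projection onto $\C r\oplus\cH_U$. Keep the $N$ samples that pass.
\item Apply the isometry $\mathrm{Sym}^N(\C r\oplus\cH_U)\to\cF(\cH_U)$ which, for each unit vector $y\in\mathrm{Sym}^d(\cH_U)$, maps the normalised symmetrisation of $r^{\otimes(N-d)}\otimes y$ to $y$.
\item Measure each site in $U$ with the projection onto $\xi$. Output a size-$k$ set containing no accepted site, or an arbitrary size-$k$ set if there is none.
\end{enumerate}

\subsection{The analysis}

By (P4), $a\eqdef|S\setminus K|/k$ is at most $\eta$, except with probability $\delta/4$. Assume this holds and that $a>0$. The overlap $\braket r\psi$ is positive. Its square $b$ equals $|K|/k$ for deterministic pads. For stochastic pads $b\ge|K|/(kp)$, because the entries of each pad sum to at least $1$. In both cases $b\ge b_0$.

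Let $\phi$ be the normalised projection of $\psi$ onto $\cH_U$, and let $\kappa\eqdef a/(a+b)\le\delta^2/200$. Then $N\sim\Bin(k\lambda,a+b)$, and each surviving sample is $\sqrt{1-\kappa}\,r+\sqrt\kappa\,\phi$. Step~4 produces
\[
\bigoplus_{d}\sqrt{\Pr[\Bin(N,\kappa)=d]}\;\phi^{\otimes d}.
\]
By (P1) and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$, this vector is within distance $\sqrt{2\kappa}$ of $c_{N\kappa}(\phi)$. Next, for $x\ge0$ and $y>0$,
\[
\norm{c_x(\phi)-c_y(\phi)}^2=2-2\e^{-(\sqrt x-\sqrt y)^2/2}\le(\sqrt x-\sqrt y)^2\le(x-y)^2/y .
\]
Take $x=N\kappa$ and $y=\E x=k\lambda a$. The right side has expectation at most $\kappa^2k\lambda(a+b)/y=\kappa$. So the state after Step~4 is at expected distance at most $3\sqrt\kappa\le\delta/4$ from
\[
c_{k\lambda a}(\phi)=\bigotimes_{i\in S\setminus K}c_\lambda(g_i)\otimes\bigotimes_{i\in\overline S}\ket0 .
\]
Replacing it by this state changes the failure probability by at most $\delta/4$. On this state, Step~5 accepts no element of $S$, and fails to accept $m/\Gamma$ elements of $\overline S$ on average. Only the latter can become mismatches. By~\eqref{eq-gamma}, there are more than $l$ of them with probability at most $\delta/2$. The total failure probability is at most $\delta$.

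It remains to count samples. For deterministic pads, Step~1 uses $\Order(k)$ samples, and $\Gamma\ge\e^\lambda/p$. So $\lambda=\ln\frac{2pm}{\delta(l+1)}$ satisfies~\eqref{eq-gamma}. This gives the first upper bound in Theorem~\ref{thm-det}.

For stochastic pads, Step~1 uses $\Order(k\ln p)$ samples. The moments of a coordinate of a random unit vector give, for each integer $j\ge1$,
\[
\Gamma=\sum_{d\ge0}\frac{\lambda^{2d}}{2^d\,d!\;p(p+2)\cdots(p+2d-2)}\ge\Big(\frac{\lambda^2}{2j(p+2j)}\Big)^{j}.
\]
Take $j=\lceil\ln\frac{2m}{\delta(l+1)}\rceil$ and $\lambda=\sqrt{2\e j(p+2j)}=\Order(L_m+\sqrt{pL_m})$. Then~\eqref{eq-gamma} holds, and we get the upper bound in Theorem~\ref{thm-stoch}.

\subsection{Deterministic pads without quantum memory}

We now prove the second upper bound in Theorem~\ref{thm-det}. Without padding, a single sample can certify that an element is missing~\cite{BBW25}. With padding, we use each sample to rule out a random set of pad values for one element.

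Let $\gamma\eqdef1/(\Lambda+2)$. If $pm\ge\gamma k/4$, then $\ln\frac k{l+1}\le\Lambda+\ln(4/\gamma)$, and (P4) suffices. Otherwise run Steps~1 and~2 with $\eta=\gamma/4$, using $k\ln(\Lambda+2)+\Order(k)$ samples. Except with probability $\delta/4$, we have $|U|\le\gamma k/2\le\gamma|K|$. If $|U|>\gamma|K|$, the learner outputs an arbitrary size-$k$ set.

Let $A\subseteq[p]$ contain each value independently with probability $\gamma/(1+\gamma)$. Let $y_A\in\R^p$ equal $1$ on $A$ and $-\gamma$ elsewhere. Its entries are independent, with mean $0$ and variance $\gamma$. For $i\in U$, define
\[
v_{i,A}\eqdef|K|^{-1/2}\,r-\ket i\otimes y_A,\qquad
E_{i,A}\eqdef\gamma^{-1}\Pr[A]\,\proj{v_{i,A}} .
\]
With $\Pi_U$ the projection onto $\cH_U$,
\[
\sum_{i,A}E_{i,A}=\frac{|U|}{\gamma|K|}\proj r+\Pi_U\preceq\id .
\]
So these operators, with one inconclusive outcome, form a measurement. We apply it to each of $(1+\gamma)k(\Lambda+\ln\frac2\delta)=k\Lambda+\Order(k)$ samples. We declare $i$ missing if the sets $A$ observed with $i$ cover $[p]$.

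For $i\in S$ we have $\braket{v_{i,A}}\psi=(1-y_A(f(i)))/\sqrt k$, which vanishes when $f(i)\in A$. So no element of $S$ is declared missing. For $i\notin S$ the overlap is $1/\sqrt k$, so each sample covers a given pair $(i,j)$ with probability $1/((1+\gamma)k)$. The expected number of undeclared elements of $\overline S$ is thus at most $pm\,\e^{-\Lambda}\delta/2=(l+1)\delta/2$. Outputting a size-$k$ set of undeclared elements fails with total probability at most $\delta$.

\section{Lower bounds for unrestricted learners}
\label{sec-lb}

Fix a learner with $t=k\lambda$ samples and error probability $\delta$. Given a state in $\cF^{\otimes n}$, we measure its total degree, and run the learner if we obtain at least $t$ registers. Otherwise we output a fixed set. By (P2), this measurement $(M_{S'})$ succeeds on each state~\eqref{eq-product} with probability at least $s\eqdef(1-\delta)/2$.

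\subsection{Reduction to a single site}

Fix a finitely supported distribution over the allowed pads, and let $\rho\eqdef\E_g\proj{c_\lambda(g)}$. Let $\rho_S$ be the product state with $\rho$ on the sites in $S$ and the vacuum elsewhere. A \emph{test} is an operator $0\preceq M\preceq\id$ on $\cF$. Its two error probabilities are
\[
\alpha\eqdef\Tr(M\rho),\qquad\beta\eqdef\bra0(\id-M)\ket0 .
\]

\begin{lemma}
\label{lem-single}
There is a test with
\[
\alpha=\Order\Big(\frac{l+1}k\Big),\qquad
\beta=\Order\Big(\frac{l+1}m\Big),\qquad\text{and}\qquad
\beta\le1-\frac{4s}5 .
\]
\end{lemma}

\begin{proof}
We first find a test with $k\alpha+m\beta=\Order(l+1)$. Let $\tau_0\eqdef\frac mn\proj0$ and $\tau_1\eqdef\frac kn\rho$. Let $\Pi_0$ project onto the positive eigenspace of $\tau_0-\tau_1$, and let $\Pi_1\eqdef\id-\Pi_0$. For the Helstrom test $\Pi_0$,
\[
\mu\eqdef k\alpha+m\beta=\frac n2\big(1-\Tr|\tau_0-\tau_1|\big).
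\]

We bound the learner's success probability by a dual operator, as is standard in state discrimination~\cite{YKL75}. Let
\[
Y\eqdef\tfrac34(\tau_0+\tau_1)+\tfrac14|\tau_0-\tau_1| .
\]
Then $\Tr Y=1-\mu/(2n)$, and $Y\succeq\tau_b+\frac12\tau_{1-b}$ for $b\in\{0,1\}$. Fix a size-$k$ set $S'$. Take the tensor product of these inequalities, with $b=1$ exactly on $S'$, and keep only the terms indexed by size-$k$ sets $S$ with $|S'\setminus S|\le l$. With $P\eqdef\Pr[\Bin(n,m/n)=m]$, this gives
\begin{equation}
\label{eq-dual}
Y^{\otimes n}\succeq4^{-l}P\binom nk^{-1}\sum_{S:\,|S|=k,\;|S'\setminus S|\le l}\rho_S .
\end{equation}

The factor $P$ is the price of fixing the size of $S$. To recover it, consider measuring $(\Pi_0,\Pi_1)$ on every site. Let $\Pi$ project onto the event that the number of outcomes $0$ is within $4\mu/s$ of $m$. On any $\rho_S$ the expected number of wrong outcomes is $\mu$, so $\Tr((\id-\Pi)\rho_S)\le s/4$. We also have $\rho_S\preceq2\Pi\rho_S\Pi+2(\id-\Pi)\rho_S(\id-\Pi)$. Averaging the success probability over $S$ and using~\eqref{eq-dual},
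\begin{equation}
\label{eq-success}
s\le\frac s2+\frac{2\cdot4^l}P\sum_{S'}\Tr\big(M_{S'}\Pi Y^{\otimes n}\Pi\big)
=\frac s2+\frac{2\cdot4^l}P\Tr(\Pi Y^{\otimes n})
\le\frac s2+2\cdot4^l\,\e^{-\mu/2}\,\frac{P'}P .
\end{equation}
Here $P'\eqdef\Pr[\,|\Bin(n,q)-m|\le4\mu/s\,]$ and $q\eqdef\Tr(\Pi_0Y)/\Tr Y$.

We claim that $P'/P=\Order(\mu+1)$. Let $v\eqdef km/n$, so that $P=\Theta(1/\sqrt{v+1})$ by (P3). If $\mu\ge\min\{k,m\}/2$, then $\mu\ge v/2$, and the claim follows from $P'\le1$. Otherwise, note that $Y\succeq\tau_0$, $Y\succeq\tau_1$, and $\Tr Y\le1$. These give $q\ge(m-\mu)/n$ and $1-q\ge(k-\mu)/n$. So $nq(1-q)\ge v/4$, and the claim follows from (P3). Now~\eqref{eq-success} reads $\e^{\mu/2}=\Order(4^l(\mu+1))$. Hence $\mu\le C(l+1)$ for a constant $C$.

If $m\ge2C(l+1)$, the test $\Pi_0$ has $\beta\le1/2\le1-4s/5$, and we are done. If $m<2C(l+1)$, we use a different test. Pick $S$ and $i\in\overline S$ uniformly at random. Prepare $\rho_S$ with the state to be tested in site $i$, measure $(M_{S'})$, and accept if $i\notin S'$. The vacuum is accepted with probability at least $s(m-l)/m\ge4s/5$. When the state is $\rho$, the input depends only on $S\cup\{i\}$, and $i$ is uniform in this set. As $S'$ omits only $m$ elements, $\alpha\le m/(k+1)$. Since $m=\Order(l+1)$, all three bounds hold.
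\end{proof}

To limit the power of tests, we split $\braket0w$ as $\bra0M\ket w+\bra0(\id-M)\ket w$. The Cauchy--Schwarz inequality gives, for every $w\in\cF$,
\begin{equation}
\label{eq-witness}
|\braket0w|\le\norm w_M+\sqrt\beta\,\norm w .
\end{equation}

\subsection{Deterministic pads}

Take the pad to be uniform over the standard basis, and let $w\eqdef\E_gc_\lambda(g)$. Then $\braket0w=\e^{-\lambda/2}$ and $\norm w^2\le\e^{-\lambda}+1/p$. By convexity, $\norm w_M^2\le\alpha$. So~\eqref{eq-witness} yields
\[
(1-\sqrt\beta)\,\e^{-\lambda/2}\le\sqrt\alpha+\sqrt{\beta/p}.
\]
For the test in Lemma~\ref{lem-single}, this says that $\e^{-\lambda}=\Order\big(\frac{l+1}{\min\{k,pm\}}\big)$. Therefore $t\ge k\Lambda-\Order(k)$, which completes the proof of Theorem~\ref{thm-det}.

The following consequence absorbs additive constants in the remaining proofs.

\begin{lemma}
\label{lem-base}
If $\delta\le1/5$, then for either kind of pad, $\lambda\ge1/50$ and $\lambda=\Omega(\min\{L_k,L_m\})$.
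\end{lemma}

\begin{proof}
Give all elements the same pad. The expected number of mismatches is at most $l+\delta\min\{k,m\}\le\frac25\min\{k,m\}$. Choose $S$, $i\in S$, and $j\notin S$ uniformly. The learner outputs a set containing $j$ with probability at most $2/5$ on samples of $S$, and at least $3/5$ on samples of $(S\setminus\{i\})\cup\{j\}$. The two samples have inner product $1-1/k$. By the formula for the trace distance of pure states, $1/25\le1-(1-1/k)^{2t}\le2\lambda$. The second claim follows from the first and Theorem~\ref{thm-det} with $p=1$.
\end{proof}

\subsection{Stochastic pads}

Now let $\delta\le1/5$ and $h\eqdef\lfloor p/2\rfloor$. We use only the first $2h$ pad values. For $\sigma\in\{\pm1\}^h$, define
\[
v\eqdef\frac{(1,\dots,1)}{\sqrt{2h}},\qquad
v_\sigma\eqdef\frac{(\sigma_1,-\sigma_1,\dots,\sigma_h,-\sigma_h)}{\sqrt{2h}},\qquad
g_\sigma(\theta)\eqdef(\cos\theta)\,v+(\sin\theta)\,v_\sigma .
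\]
This is a valid pad for $\theta\in[0,1/2]$. Let $x(\theta)\eqdef\E_\sigma u_\lambda(g_\sigma(\theta))$ for uniform $\sigma$. By~\eqref{eq-growth}, $\norm{x(z)}\le\e^{\Order(\lambda)}$ for $|z|=80\pi$. Choose $D=\Order(\lambda+1)$ so that $2^{-D}\norm{x(z)}\le1/20$ for all such $z$. Our pad distribution is $g_\sigma(\theta_j)$, with $\sigma$ and $j\in\{0,\dots,D\}$ uniform and $\theta_j$ as in Lemma~\ref{lem-extrapolate}.

Let $M$ be the test from Lemma~\ref{lem-single}; it has $\beta\le0.68$. We apply~\eqref{eq-witness} to $w\eqdef x(\pi/2)$, although $g_\sigma(\pi/2)=v_\sigma$ is not a valid pad. We have $\braket0w=1$ and
\[
\norm w^2=\E_{\sigma,\sigma'}\exp(\lambda\braket{v_\sigma}{v_{\sigma'}})=\cosh(\lambda/h)^h\le\e^{\lambda^2/(2h)} .
\]
By convexity, $\norm{x(\theta_j)}_M^2\le(D+1)\e^\lambda\alpha$ for each $j$. So Lemma~\ref{lem-extrapolate} gives $\norm w_M\le\e^{\Order(\lambda+1)}\sqrt\alpha+1/20$, and~\eqref{eq-witness} becomes
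\[
\frac{19}{20}\le\e^{\Order(\lambda+1)}\sqrt\alpha+\sqrt\beta\;\e^{\lambda^2/(4h)} .
\]
If the first term is at least $1/20$, then $L_k=\Order(\lambda+1)$. Otherwise the second term is at least $9/10$, and
\[
\e^{\lambda^2/(2h)}\ge\frac{0.81}\beta\ge\max\Big\{\frac{81}{68},\;\Omega\Big(\frac m{l+1}\Big)\Big\},
\]
so that $\lambda=\Omega(\sqrt{pL_m})$. With Lemma~\ref{lem-base}, both cases give $\lambda=\Omega(\min\{L_k,L_m+\sqrt{pL_m}\})$. This completes the proof of Theorem~\ref{thm-stoch}.

\section{Learners with bounded quantum memory}
\label{sec-memory}

In this section we prove Theorem~\ref{thm-memory}. It suffices to take $p=2$ and $\delta=1/5$. Let $g(\theta)\eqdef(\cos\theta,\sin\theta)$.

\subsection{Reduction to separable measurements}

We divide $t=k\lambda$ samples into $B$ consecutive \emph{blocks}, and let $\nu\eqdef\lambda/B$. The input is now $c_{k\nu}(\psi)^{\otimes B}$. Each site has Hilbert space $\cF^{\otimes B}$. It holds $c_\nu(g_i)^{\otimes B}$ if $i\in S$, and the vacuum $\ket{\mathbf 0}\eqdef\ket0^{\otimes B}$ otherwise.

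In this section a \emph{product vector} is one of the form $v_1\otimes\dots\otimes v_B$, with one factor per block. Each factor may be entangled across sites. A bounded operator is \emph{separable} if it is a countable sum of operators $\proj v$ with $v$ a product vector. A measurement is separable if all its operators are.

\begin{lemma}
\label{lem-remove}
Given a learner with $k\lambda$ samples and $Q$ qubits of memory, there is a separable measurement that succeeds on every input $c_{k\nu}(\psi)^{\otimes B}$ with probability at least $\frac25\,4^{-QB}$.
\end{lemma}

\begin{proof}
Measure the degree of each block in turn, and feed the resulting samples to the learner until it has $t$ of them. Output a fixed set if the samples run out. By (P2), this succeeds with probability at least $2/5$.

If $Q\ge1$, insert the following step between consecutive blocks. Measure the memory in a random basis from a complete set of mutually unbiased bases, and prepare the observed vector. These bases form a $2$-design~\cite{KR05}, so the step implements the channel $X\mapsto(X+\Tr(X)\id)/(2^Q+1)$. This is a mixture of channels in which the identity has weight $1/(2^Q+1)\ge4^{-Q}$. The success probability is therefore at least $\frac25\,4^{-QB}$. Only classical information now passes between blocks, so the measurement is separable.
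\end{proof}

\subsection{A single site}

The test in Section~\ref{sec-alg} accepts the vacuum but no pad. We show that with short blocks, a separable operator cannot do this, unless it gives much more weight to some other product state. The lemma makes no assumption on the norm of the operator, which is what allows us to iterate it.

\begin{lemma}
\label{lem-sep}
For each $\lambda>0$, there are an integer $B=\Order((\lambda+1)^2)$, a number $A=\e^{\Order(\lambda+1)}$, and a finitely supported distribution over pads with the following property. Let $\rho\eqdef\E_g\big(\proj{c_\nu(g)}\big)^{\otimes B}$. For every separable operator $T$ on $\cF^{\otimes B}$, at least one of the following holds:
\begin{enumerate}
\item[(i)] $\bra yT\ket y\ge16\,\bra{\mathbf0}T\ket{\mathbf0}$ for some product unit vector $y$;
\item[(ii)] $\Tr(T\rho)\ge A^{-1}\bra{\mathbf0}T\ket{\mathbf0}$.
\end{enumerate}
\end{lemma}

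\begin{proof}
Let $B\eqdef\lceil C_1(\lambda+1)^2\rceil$ and $D\eqdef\lceil C_2(\lambda+1)\rceil$, for absolute constants $C_1,C_2\ge1$ fixed below. Note that $\nu\le1$. The pad is $g(\theta_j)$ for uniform $j\in\{0,\dots,D\}$, with $\theta_j=j/(2D)$.

Suppose (i) fails. We may rescale $T$ so that $\bra{\mathbf0}T\ket{\mathbf0}=1$. Then
\begin{equation}
\label{eq-prodbound}
\norm y_T\le4\norm y\qquad\text{for every product vector }y .
\end{equation}
Write $T=\sum_v\proj v$ with $v=v_1\otimes\dots\otimes v_B$, and pick a term $v$ with probability $|\braket v{\mathbf0}|^2$. Define the random linear functionals $\varphi_b(y)\eqdef\braket{v_b}y/\braket{v_b}0$ on $\cF$. Apply~\eqref{eq-prodbound} to the vector with $y$ in block $b$ and the vacuum in the other blocks. This gives
\begin{equation}
\label{eq-moment}
\E|\varphi_b(y)|^2\le16\norm y^2\qquad\text{for all }y\in\cF .
\end{equation}

Write $u_\nu(g(\theta))=\ket0+\sqrt\nu\,g(\theta)+y(\theta)$, where $y(\theta)$ collects the terms of degree at least two. By~\eqref{eq-growth}, $\norm{y(\theta)}^2=\Order(\nu^2)$ for $|\Imag\theta|\le2$. Correspondingly,
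\[
f_b(\theta)\eqdef\varphi_b\big(u_\nu(g(\theta))\big)=1+a_b\cos\theta+a_b'\sin\theta+r_b(\theta).
\]
By~\eqref{eq-moment}, $\E(|a_b|^2+|a_b'|^2)\le32\nu$, and $\E|r_b(\theta)|^2=\Order(\nu^2)$ for $|\Imag\theta|\le2$. Let $\varepsilon_b$ be the maximum of $|r_b|$ on the strip $|\Imag\theta|\le1$. By periodicity and the sub-mean inequality on unit discs, $\varepsilon_b^2$ is at most the integral of $|r_b|^2$ over the rectangle $|\Real\theta|\le\pi+1$, $|\Imag\theta|\le2$. So $\E\varepsilon_b^2=\Order(\nu^2)$.

The probability that some $\varepsilon_b$ exceeds $1/2$ is thus $\Order(B\nu^2)=\Order(\lambda^2/B)$. We choose $C_1$ to make it at most $1/4$. Moreover, $\E\sum_b(|a_b|^2+|a_b'|^2+\varepsilon_b)=\Order(\lambda)$. By the Markov inequality and Lemma~\ref{lem-log}, with probability at least $1/2$,
\begin{equation}
\label{eq-logmean}
\frac1{2\pi}\int_{-\pi}^\pi\ln\prod_b|f_b(\theta)|^2\,d\theta\ge-\Order(\lambda).
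\end{equation}

Let $x(\theta)\eqdef u_\nu(g(\theta))^{\otimes B}$, so that $\norm{x(\theta)}_T^2\ge\E\prod_b|f_b(\theta)|^2$. By~\eqref{eq-logmean} and the Jensen inequality, the average of $\norm{x(\theta)}_T^2$ over $[-\pi,\pi]$ is at least $\frac12\e^{-\Order(\lambda)}$. Fix $\theta$ in this interval attaining at least the average. Each $x(z)$ is a product vector, so~\eqref{eq-growth} and~\eqref{eq-prodbound} give $\norm{x(z)}_T\le4\e^{\Order(\lambda)}$ for $|z|=80\pi$. For a large enough absolute constant $C_2$, the last term in Lemma~\ref{lem-extrapolate} is at most $\frac12\norm{x(\theta)}_T$. Hence $\norm{x(\theta_j)}_T\ge\e^{-\Order(\lambda+1)}$ for some $j$. Since $\Tr(T\rho)\ge\e^{-\lambda}\norm{x(\theta_j)}_T^2/(D+1)$, statement (ii) holds.
\end{proof}

\subsection{Many sites}

We now fill the empty sites one at a time, tracking the probability that they are all declared missing.

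\begin{lemma}
\label{lem-product}
Let $B$, $A$, and the pad distribution be as in Lemma~\ref{lem-sep}, and suppose $k/m\ge16A$. For uniformly random $S$ and independent pads, every separable measurement succeeds with probability at most $4^{-m}$.
\end{lemma}

\begin{proof}
Let $P$ be the success probability and $m'\eqdef m-l\ge4m/5$. Given single-site states $\omega_1,\dots,\omega_{m'}$, consider the following experiment. Choose $S$ uniformly, and then a uniformly random sequence $i_1,\dots,i_{m'}$ of distinct elements of $\overline S$. Put $\rho$ on each site of $S$, put $\omega_a$ on site $i_a$ for each $a$, and put the vacuum elsewhere. Then apply the measurement. Let $W(\omega_1,\dots,\omega_{m'})$ be the probability that the output $S'$ contains none of the $i_a$.

Start with every $\omega_a$ equal to the vacuum. On success, some size-$m'$ subset of $\overline S$ is disjoint from $S'$. So initially $W\ge P/\binom m{m'}\ge2^{-m}P$.

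We change $\omega_1,\omega_2,\dots$ in turn, keeping each a finite mixture of product states. With the other arguments fixed, $W=\Tr(T\omega_a)$ for an operator $0\preceq T\preceq\id$. Contracting a product vector with product vectors on the other sites leaves a product vector, so $T$ is separable. By Lemma~\ref{lem-sep}, we can replace the vacuum $\omega_a$ in one of two ways. Either a pure product state multiplies $W$ by at least $16$, or $\rho$ multiplies $W$ by at least $1/A$. Let $J$ be the set of indices at which we choose $\rho$, and $j\eqdef|J|$. At the end,
\begin{equation}
\label{eq-Wlower}
W\ge2^{-m}P\cdot16^{m'-j}A^{-j}.
\end{equation}

For an upper bound on this final value, condition on the set $R\eqdef S\cup\{i_a:a\in J\}$ and on $(i_a)_{a\notin J}$. These determine the input state, as every site of $R$ holds $\rho$. So $\{i_a:a\in J\}$ is a uniformly random size-$j$ subset of $R$, independent of $S'$. Since $S'$ omits $m$ elements,
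\[
W\le\binom mj\Big/\binom{k+j}j\le(m/k)^j\le(16A)^{-j}.
\]
Comparing with~\eqref{eq-Wlower}, we get $P\le2^m16^{-m'}\le4^{-m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-memory}]
Let the learner use $k\lambda$ samples, and take $B$ and $A$ from Lemma~\ref{lem-sep}. By Lemma~\ref{lem-base}, $\lambda+1=\Order(\lambda)$.

If $k/m\ge16A$, Lemmas~\ref{lem-remove} and~\ref{lem-product} give $\frac25\,4^{-QB}\le4^{-m}$. As $QB$ and $m$ are integers, $QB\ge m$. So $Q\ge1$ and $\lambda=\Omega(\sqrt{m/Q})$.

If $k/m<16A$, then $\ln(k/m)\le\Order(\lambda)$. Using Lemma~\ref{lem-base} again,
\[
L_k=\min\{L_k,L_m\}+\max\{0,\ln(k/m)\}=\Order(\lambda).\qedhere
\]
\end{proof}

\section{Consequences for proper PAC learning}
\label{sec-pac}

Nayak and Sinha~\cite[Section~4.3]{NS24} consider the concept class over $[n]\times[p]$ consisting of the indicator functions of $S\times[p]$, for $|S|=k$. Its VC dimension is $\min\{k,m\}$. A proper $(\epsilon,\delta)$-PAC learner outputs a member of the class that, with probability at least $1-\delta$, differs from the target on probability mass at most $\epsilon$.

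Call a distribution \emph{balanced} for the target $S$ if its first coordinate is uniform over $S$. Call it \emph{functional} if, in addition, the first coordinate determines the second. The reduction in Ref.~\cite{NS24} uses functional distributions, and works equally for balanced ones.

\begin{corollary}
\label{cor-pac}
Let $d\ge1$, $0<\epsilon\le1/10$, $p\ge2$, $m\eqdef d$, and $k\eqdef\lfloor d/(5\epsilon)\rfloor$. The class above has VC dimension $d$. The quantum sample complexity of properly $(\epsilon,1/5)$-PAC learning it is
\begin{itemize}
\item $\Theta\big(\frac d\epsilon\min\{\ln p,\ln\frac1\epsilon\}\big)$ under functional distributions, and
\item $\Theta\big(\frac d\epsilon\min\{\sqrt p,\ln\frac1\epsilon\}\big)$ under balanced distributions.
\end{itemize}
\end{corollary}

\begin{proof}
Under these distributions every label is $1$, so the quantum examples are the padded samples of Section~\ref{sec-prelim}. The hypothesis $S'$ has error $|S'\setminus S|/k$. The task is therefore coupon collection with $l=\lfloor\epsilon k\rfloor$. We have $k\ge2d$, $l\le d/5$, and $l+1=\Theta(d)$. Now apply Theorems~\ref{thm-det} and~\ref{thm-stoch}, and Lemma~\ref{lem-base}.
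\end{proof}

The lower bounds also apply to learners that work under all distributions; the upper bounds are specific to these two families. Improper learning takes $\Order(d/\epsilon)$ samples under every distribution~\cite{Han16}. So $p=\lceil\ln^2(1/\epsilon)\rceil$ pad values already give the full $\ln(1/\epsilon)$ separation between proper and improper quantum learning.

\appendix

\section{Proofs of the analytic lemmas}
\label{sec-analytic}

\begin{proof}[Proof of Lemma~\ref{lem-extrapolate}]
Let $G\eqdef\max_{|z|=80\pi}\norm{x(z)}_M$. Write $x=q+r$, where $q$ is the Taylor polynomial of degree $D$ at $0$. By the Cauchy estimates, $\norm{r(z)}_M\le G\sum_{d>D}80^{-d}=80^{-D}G/79$ for $|z|\le\pi$.

Lagrange interpolation gives $q(\theta)=\sum_jc_jq(\theta_j)$, where $c_j\eqdef\prod_{i\ne j}\frac{\theta-\theta_i}{\theta_j-\theta_i}$. These coefficients satisfy
\[
\sum_j|c_j|\le\sum_{j=0}^D\frac{(\pi+\frac12)^D(2D)^D}{j!\,(D-j)!}=\frac{(\pi+\frac12)^D(4D)^D}{D!}\le\big(4\e(\pi+\tfrac12)\big)^D\le40^D .
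\]
So $\norm{x(\theta)}_M\le40^D\max_j\norm{x(\theta_j)}_M+(40^D+1)80^{-D}G/79$, and the last term is at most $2^{-D}G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-log}]
Let $\zeta\eqdef|a|+|a'|$. It suffices to bound the mean of $\ln|f|$ from below by $-\Order(\zeta^2+\varepsilon)$.

Suppose first that $\zeta+\varepsilon\le1/2$. We use $\ln|1+z|\ge\Real z-|z|^2$, valid for $|z|\le1/2$. Since $\cos$ and $\sin$ have mean zero, the mean of $\ln|f|$ is at least $-\varepsilon-(\zeta+\varepsilon)^2\ge-2(\zeta^2+\varepsilon)$.

Now suppose that $\zeta+\varepsilon>1/2$. Then $\zeta^2+\varepsilon\ge\zeta^2-\zeta+1/2\ge1/4$. The mean of $f$ has modulus at least $1/2$, so $|f(\theta^*)|\ge1/2$ for some real $\theta^*$. On the strip $|\Imag\theta|\le1$ we have $|f|\le G\eqdef2+2\zeta$. So $F\eqdef\ln(|f|/G)$ is subharmonic, periodic, and non-positive there. Let $\bar F(y)$ be its mean over a period of the line $\Imag\theta=y$.

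The map $\theta\mapsto\e^{\mathrm i\theta}$ turns $F$ into a subharmonic function on an annulus, and we use two standard facts about such functions~\cite{Ran95}. First, $\bar F$ is convex, so
\[
\bar F(\pm\tfrac12)\le\tfrac12\bar F(0)+\tfrac12\bar F(\pm1)\le\tfrac12\bar F(0).
\]
Second, $F(\theta^*)$ is at most the integral of $F$ against harmonic measure on the boundary of the annulus corresponding to $|\Imag\theta|<1/2$. This measure has a continuous positive density. By rotational symmetry, the minimum of the density does not depend on $\theta^*$. As $F\le0$, there is an absolute constant $c>0$ such that
\[
-\ln(2G)\le F(\theta^*)\le c\big(\bar F(\tfrac12)+\bar F(-\tfrac12)\big)\le c\,\bar F(0).
\]
Since $G\ge1$, the mean of $\ln|f|$ is at least $\bar F(0)\ge-\ln(4+4\zeta)/c$. This is $-\Order(\zeta^2+\varepsilon)$, because $\zeta^2+\varepsilon\ge1/4$.
\end{proof}

\end{document}
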